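\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\pr}{{\rm Pr}}
\newcommand{\e}{{\rm e}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Pe}{\mathbb{P}_{\rm e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}

\title{On Supervised Classification of Linearly Mixed Independent Features: Sharp Threshold and Exact Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study supervised classification when the feature vector is an unknown invertible linear mixture, over a field with $q$ elements, of $n$ independent but non-identically distributed hidden features. Without mixing, one training vector per label can be enough. We show that mixing acts as an erasure channel: a hidden feature becomes usable when its training values have accumulated $n\log q$ nats of redundancy, and before that no classifier can exploit it. First, we give a necessary and sufficient condition for the error probability to vanish. Next, when zero is the most likely value of each hidden feature, we find the exact optimal error exponent, including inside the critical window. It is the smaller of the Chernoff exponent of the erased features and a term set by the single least active hidden feature. Both limits are attained by one classifier that knows neither the mixture nor the distributions, and neither can be improved by knowing the distributions. Finally, we give examples in which mixing raises the required number of training vectors from one to almost $n^2$.
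\end{abstract}

\section{Introduction}

\subsection{Background}

A supervised classifier receives $t$ training vectors for each label and must find the label of a new vector of $n$ features. For independent and identically distributed features, the limits of this task are known to first and second order \cite{gutman,ztm}. Shahrivari and Zlatanov \cite{sz} considered independent but non-identically distributed (i.non-i.d.) features. They showed that comparing empirical distributions gives an error probability that decays exponentially in $n$ already for $t=1$, provided that the feature distributions, averaged over positions, stay apart for different labels.

\subsection{Motivation}

Three questions motivate this work.

\subsubsection{Dependent Features}

The case of practical interest identified in \cite{sz} is that of dependent features. The approach proposed there is to make the features independent by an invertible transformation, found by Independent Component Analysis (ICA) over a finite alphabet \cite{yeredor,prf16}, and then to classify. An invertible transformation loses no information, but it has to be learned from the same training set. We therefore ask what remains of the i.non-i.d. guarantees when the transformation is unknown.

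\subsubsection{The Size of the Training Set}

The basic model of ICA over a finite alphabet is an invertible linear mixture over a finite field. The author of \cite{yeredor} proved identifiability for prime fields and proposed a search for linear combinations of small entropy. The authors of \cite{gutch} treated all finite fields, and the authors of \cite{prf18} analyzed a greedy search without assuming that independent components exist. For real-valued ICA, sample complexity rates are studied in \cite{ay,bi}. We know of no result that determines how much data is needed over a finite field as $n$ grows. We ask for this quantity in the classification problem, with its constant.

\subsubsection{Matching Bounds}

An upper bound for one classifier does not show whether another would do better. In particular, a classifier might extract information about the label without separating the components at all. We therefore ask for lower bounds that apply to every classifier and match the upper bounds.

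\subsection{Contributions}

We answer these questions for linear mixtures over any finite field, with a fixed number of labels and with symbol probabilities bounded away from zero. Let $r_i$ be the redundancy of hidden feature $i$, that is, $\log q$ minus its entropy, summed over the labels. Our contributions are the following.

\begin{itemize}
\item We prove that hidden feature $i$ is in effect erased until $t$ reaches $n\log q/r_i$. If all features are below this threshold, no classifier does asymptotically better than guessing. Hence no preprocessing, linear or not, carries the guarantee of \cite{sz} for $t=1$ over to mixed features.

\item We give a necessary and sufficient condition for vanishing error probability (Theorem~\ref{th1}). It is Kakutani's Hellinger criterion \cite{kakutani}, with each feature weighted by its probability of surviving the erasure. It also gives the second-order term of the threshold.

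\item We find the exact error exponent when zero is the most likely symbol (Theorem~\ref{th2}). Here a second effect appears: one rarely active hidden feature can cap the exponent, even if it is independent of the label.

\item We attain both limits with one classifier that has no parameters to tune.
\end{itemize}

The classifier combines the greedy search of \cite{yeredor,prf18} with a stopping threshold and the naive Bayes rule. The threshold is a per-feature form of Shannon's unicity distance \cite{shannon}. Indeed, a linear mixture is a Hill cipher, which can be attacked one linear form at a time \cite{hill}. Our lower bound uses the hybrid argument of cryptography and the Fourier form of leftover hashing, also called code smoothing \cite{ill,smooth}. The main additional difficulty is that the error exponent depends on exponentially rare training sets, so both bounds must remain accurate on such sets.

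Sec.~\ref{sec2} states the model. Sec.~\ref{sec3} presents the classifier and the two theorems. Sec.~\ref{sec4} evaluates them on examples, and Sec.~\ref{sec5} concludes.

\section{Problem Formulation}\label{sec2}

Let $\F$ be the field with $q$ elements. The label $X$ is uniform on a set of $L\geq2$ labels. Given $X=x$, the hidden vector $s\in\F^n$ has independent entries with distributions $p_i(\cdot|x)$, and the classifier observes
\begin{align}
y=As,
\end{align}
where $A$ is an unknown invertible $n\times n$ matrix over $\F$. The case $A=I$ is the model of \cite{sz}. We assume that, for some $\eta\in(0,1)$,
\begin{align}\label{eq_eta}
p_i(a|x)\geq\eta/q\quad\text{for all } i,a,x.
\end{align}

The training set has $t$ independent vectors per label, hence $m=Lt$ in total. They form the columns of $\bY=A\bS$, where the hidden $n\times m$ matrix $\bS$ has rows $S_1,\ldots,S_n$. Column $j$ has label $x_j$, and the columns with label $x$ form \emph{block} $x$. We assume $t\leq n^3$; we show below that more training vectors are never needed for vanishing error.

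The error probability of a classifier is its largest error probability over $A$. We write $\Pe$ for that of the proposed classifier, and $\Pe^*\leq\Pe$ for the smallest one among all classifiers, \emph{including those that know every $p_i(\cdot|x)$}. Our lower bounds also hold on average over a uniformly random $A$.

Logarithms are natural. The parameters $q,L,\eta$ are fixed, while $t$ and the distributions may vary with $n$. The letters $c,C$ denote positive constants that depend only on fixed parameters and may change from line to line. All estimates are for large $n$ and are uniform in $t$ and in the distributions.

For a distribution $p$ on $\F$, let $r(p)=\log q-H(p)$, and put $r_i=\sum_x r(p_i(\cdot|x))$. The \emph{accumulated redundancy} and the \emph{survival probability} of feature $i$ are
\begin{align}\label{eq_pi}
\imath_i=\sum_{j=1}^m\log\big(q\,p_i(S_{ij}|x_j)\big),\qquad \pi_i=\pr\{\imath_i>n\log q\}.
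\end{align}
The mean of $\imath_i$ is $tr_i$. For labels $x\neq x'$ and $\lambda\in[0,1]$, let
\begin{align}
h_i^{x,x'}(\lambda)=1-\sum_{a\in\F}p_i(a|x)^{1-\lambda}p_i(a|x')^{\lambda}\in[0,1-\eta].
\end{align}
We omit the superscript when the pair is clear. The results are expressed through
\begin{align}
\Lambda&=\min_{x\neq x'}\sum_{i=1}^n\pi_i\,h_i^{x,x'}(1/2),\\
E&=\min_{x\neq x'}\max_{0\leq\lambda\leq1}\sum_{i=1}^n-\log\big(1-\pi_i\,h_i^{x,x'}(\lambda)\big),\\
J&=t\min_{i}\sum_x\log\frac1{p_i(0|x)}.
\end{align}
Thus $E$ is the Chernoff exponent of the hidden features when feature $i$ is erased with probability $1-\pi_i$, and $\e^{-J}$ is the largest probability that a given row of $\bS$ is zero.

\section{The Proposed Classifier and its Performance}\label{sec3}

In this section, we define the classifier, determine when its error probability vanishes, and then compute its error exponent.

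For $z\in\F^m$, let $P_{z,x}$ be the empirical distribution of $z$ on block $x$. Define the \emph{score} of $z$ and a threshold by
\begin{align}
\rho(z)=t\sum_x r(P_{z,x}),\qquad \tau=n\log q+\gamma,\qquad\gamma=n^{2/5}.
\end{align}

\subsection{The Proposed Classifier}

\begin{defn}
Scan the nonzero row vectors $v\in\F^n$ in order of decreasing score $\rho(v\bY)$. Keep $v$ if its score exceeds $\tau$ and it is not in the span of the vectors already kept. For each kept $v$, set $\hat p_v(a|x)=(tP_{v\bY,x}(a)+1)/(t+q)$. Output
\begin{align}\label{eq_rule}
\hat x=\arg\max_x\sum_{v\text{ kept}}\log\hat p_v(vy|x).
\end{align}
All ties are broken arbitrarily.
\end{defn}

Since $v\bY=(vA)\bS$, we describe each $v$ by $w=vA$ in the analysis. We call $w$ \emph{pure} if it has one nonzero entry and \emph{mixed} if it has more. Multiplying $w$ by a nonzero scalar changes neither its score nor its term in \eqref{eq_rule}. Any vector with a higher score than a kept vector $w$ lies in the span of those kept before $w$. This gives the following property.

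\begin{itemize}
\item[(G)] A kept vector is not a linear combination of nonzero vectors that all have strictly higher scores.
\end{itemize}

\subsection{Upper and Lower Bounds on the Error Probability}

The first theorem determines when reliable classification is possible.

\begin{theorem}\label{th1}
Under \eqref{eq_eta},
\begin{align}\label{eq_th1}
c\,\e^{-C\Lambda}\leq\Pe^*\leq\Pe\leq C\e^{-\Lambda/3}+\e^{-n^{2/5}/2}.
\end{align}
Consequently, along any sequence of problems with $n\to\infty$, the three statements $\Pe^*\to0$, $\Pe\to0$, and $\Lambda\to\infty$ are equivalent.
\end{theorem}

\begin{proof}
\emph{Step 1: Preliminary estimates.}
By \eqref{eq_eta}, each hidden entry can be generated as follows. With probability $\eta$ it is \emph{refreshed}, meaning drawn uniformly from $\F$, and otherwise it is drawn from a residual distribution. Put $d=\lceil10\eta^{-1}\log n\rceil$, so that $(1-\eta)^d\leq n^{-10}$. A nonzero vector is \emph{heavy} if it has at least $d$ nonzero entries and \emph{light} otherwise. There are $\e^{O(\log^2n)}$ light vectors of length $n$ or $m$. A linear combination that involves a refreshed entry is uniform. Hence, for heavy $w$ and every $z$,
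\begin{align}\label{eq_heavy}
\pr\{w\bS=z\}\leq(1/q+n^{-10})^m\leq2q^{-m}.
\end{align}

If $Z\in\F^m$ has independent entries with distribution $p_x$ on block $x$, the method of types \cite{ck} gives
\begin{align}\label{eq_types}
\pr\Big\{t\sum_xD(P_{Z,x}\|p_x)\geq\Delta\Big\}\leq(t+1)^{qL}\e^{-\Delta}.
\end{align}
In particular,
\begin{align}\label{eq_unif}
\pr\{\rho(Z)>\tau\}\leq q^{-n}\e^{-2\gamma/3}\quad\text{for uniform } Z.
\end{align}

If $p\geq\eta/q$, then $\log(qp)$ is bounded. Its variance under $p$ and the redundancy $r(p)$ are both within constant factors of $(\max p-\min p)^2$. Thus $\imath_i$ has variance of order $tr_i$, and Bernstein's inequality gives
\begin{align}\label{eq_bern}
\pr\{|\imath_i-tr_i|\geq\Delta\}\leq2\exp\big(-c\Delta^2/(tr_i+\Delta)\big).
\end{align}

We also use the following form of Cram\'er's theorem, due to Feller \cite{feller}. If $W$ is a sum of independent, centered, uniformly bounded variables and its variance $\sigma^2$ tends to infinity, then
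\begin{align}\label{eq_feller}
\pr\{W>\zeta\sigma\}=(1+o(1))(1-\Phi(\zeta))\quad\text{uniformly for }\zeta\leq\sigma^{1/4},
\end{align}
where $\Phi$ is the standard normal distribution function. It follows that
\begin{align}\label{eq_shift}
\pr\{\imath_i>n\log q+\Delta\}=(1+o(1))\pi_i+O(n^{-2})\quad\text{for }|\Delta|\leq3\gamma.
\end{align}
Indeed, if $|tr_i-n\log q|\geq C\sqrt{n\log n}$ with $C$ large, then by \eqref{eq_bern} the two probabilities are both within $n^{-2}$ of $0$ or both within $n^{-2}$ of $1$. Otherwise the variance is of order $n$. The two standardized thresholds are then $O(\sqrt{\log n})$ and differ by $O(n^{-1/10})$, so \eqref{eq_feller} applies.

\emph{Step 2: With high probability, no mixed vector is kept.}
By \eqref{eq_heavy} and \eqref{eq_unif}, some heavy vector has score above $\tau$ with probability at most $2\e^{-2\gamma/3}$.

If a light mixed vector $w$ is kept, then by (G) there is an $i$ with $w_i\neq0$ such that
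\begin{align}\label{eq_bad}
\rho(w\bS)\geq R_i:=\max\{\tau,\rho(S_i)\}.
\end{align}
Fix $w$ and $i$. Let $p_w(\cdot|x)\geq\eta/q$ be the distribution of the entries of $w\bS$ on block $x$. Since $w$ has a second nonzero entry, $p_w(\cdot|x)$ is a mixture of the uniform distribution, with weight $\eta$, and of relabelings of $p_i(\cdot|x)$. By convexity,
\begin{align*}
t\sum_xr(p_w(\cdot|x))\leq(1-\eta)tr_i.
\end{align*}
For any positive distributions $p_x$, we have the identity
\begin{align}\label{eq_id}
\rho(z)=\sum_j\log\big(qp_{x_j}(z_j)\big)+t\sum_xD(P_{z,x}\|p_x).
\end{align}
Let $R=\max\{\tau,tr_i\}$. Apply \eqref{eq_types}, \eqref{eq_bern}, and \eqref{eq_id} to both $w\bS$ and $S_i$. Except with probability $\e^{-cn}$,
\begin{align*}
\rho(w\bS)\leq(1-2\eta/3)R\qquad\text{and}\qquad R_i\geq(1-\eta/3)R,
\end{align*}
which rules out \eqref{eq_bad}. After a union bound over $w$ and $i$, the probability that any mixed vector is kept is at most $\e^{-\gamma/2}$.

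\emph{Step 3: The upper bound.}
If $m\leq n$, then $\Lambda=0$ and the bound is trivial, so let $t>n/L$. Put $V^+=\{i:\rho(S_i)>\tau\}$ and
\begin{align*}
N_x=\sum_{i\in V^+}\log\hat p_i(s_i|x),
\end{align*}
where $\hat p_i$ is the estimate computed from $S_i$. If no mixed vector is kept, then \eqref{eq_rule} maximizes $N_x$. By \eqref{eq_id}, $\pr\{i\in V^+\}\geq\pi_i^+:=\pr\{\imath_i>\tau\}$.

Let the true label be $x$, and let $x'\neq x$. For a given $i$, write $p,p'$ for its two distributions and $\hat p,\hat p'$ for their estimates. Since the rows are independent,
\begin{align}\label{eq_prod}
\mathbb{E}\,\e^{\lambda(N_{x'}-N_x)}=\prod_i\mathbb{E}\phi_i,
\end{align}
where $\phi_i=\sum_ap(a)(\hat p'(a)/\hat p(a))^\lambda$ for $i\in V^+$ and $\phi_i=1$ otherwise.

Let $\epsilon_i=\|\hat p-p\|_1+\|\hat p'-p'\|_1$, so that $\mathbb{E}\epsilon_i^2\leq C/t$. The event $\epsilon_i>\eta/(2q)$ has probability at most $\e^{-ct}$, and $\phi_i\leq t+q$ always, so this event contributes $O(1/t)$ to $\mathbb{E}\phi_i$. Outside it, we expand the sum defining $\phi_i$ around $(p,p')$. Its gradients in $\hat p$ and $\hat p'$ are $-\lambda(p'/p)^\lambda$ and $\lambda(p/p')^{1-\lambda}$. These are within $C\|p-p'\|_1$ of constant vectors, while the estimation errors sum to zero. Therefore, for $i\in V^+$,
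\begin{align*}
\phi_i\leq1-h_i(\lambda)+C\big(\|p-p'\|_1\epsilon_i+\epsilon_i^2\big).
\end{align*}
Taking expectations gives the first bound below. For the second, we first use $\|p-p'\|_1^2\leq8h_i(1/2)$ to bound the cross term by $h_i(1/2)/2+C\epsilon_i^2$:
\begin{align}
\mathbb{E}\phi_i&\leq1-\pi_i^+h_i(\lambda)+C/\sqrt t&&\text{for all }\lambda,\label{eq_phi1}\\
\mathbb{E}\phi_i&\leq1-\pi_i^+h_i(1/2)/2+C/t&&\text{for }\lambda=1/2.\label{eq_phi2}
\end{align}
By \eqref{eq_shift} and \eqref{eq_phi2}, the product \eqref{eq_prod} at $\lambda=1/2$ is at most $C\e^{-\Lambda/3}$. Markov's inequality, a union bound over $x'$, and Step 2 give the upper bound in \eqref{eq_th1}.

\emph{Step 4: The lower bound.}
The following lemma makes the erasure picture precise.

\begin{lemma}\label{lem_erase}
There are probabilities $\pi_i'\leq(1+o(1))\pi_i+O(n^{-2})$ such that $\Pe^*\geq(1-o(1))B$. Here $B$ is the Bayes error of an observer who knows the distributions and sees each pair $(i,s_i)$ with probability $\pi_i'$, independently.
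\end{lemma}
\begin{proof}
See Appendix~\ref{A1}.
\end{proof}

Let $Q_x$ be the law of what this observer sees under label $x$. For the pair that attains $\Lambda$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq_B}
LB\geq\sum\min\{Q_x,Q_{x'}\}\geq\frac12\Big(\sum\sqrt{Q_xQ_{x'}}\Big)^2=\frac12\prod_i\big(1-\pi_i'h_i(1/2)\big)^2.
\end{align}
Since $h_i\leq1-\eta$, the right-hand side is at least $c\,\e^{-C\Lambda}$.
\end{proof}

At $t=n^3$, every feature with $\pi_i<1/2$ has $r_i=O(n^{-2})$, and hence $h_i(1/2)=O(n^{-2})$. The condition $\Lambda\to\infty$ then becomes $\min_{x\neq x'}\sum_ih_i(1/2)\to\infty$. By \eqref{eq_B} with no erasures, this is necessary even when $A$ is known. Training vectors beyond $n^3$ can therefore be discarded.

The next two corollaries locate the threshold to first and second order.

\begin{cor}\label{cor1}
Fix $\epsilon>0$. If $tr_i\leq(1-\epsilon)n\log q$ for all $i$, then $\Pe^*\to1-1/L$. If, for every pair of labels, the sum of $h_i(1/2)$ over the features with $tr_i\geq(1+\epsilon)n\log q$ tends to infinity, then $\Pe\to0$.
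\end{cor}
\begin{proof}
By \eqref{eq_bern}, $\pi_i\leq\e^{-cn}$ for features of the first kind and $\pi_i\geq1-\e^{-cn}$ for those of the second. Whenever $\sum_i\pi_i\to0$, the observer in Lemma~\ref{lem_erase} sees nothing with probability tending to one, so $B\to1-1/L$. The second claim follows from Theorem~\ref{th1}.
\end{proof}

\begin{cor}\label{cor2}
Let $p_i(\cdot|x)=p(\cdot|x)$ be fixed, and distinct for distinct labels. Let $\sigma^2$ be the sum over $x$ of the variances of $\log p(\cdot|x)$ under $p(\cdot|x)$, and let $t_0=n\log q/r_1$. Suppose that
\begin{align}
t=t_0-(\theta+o(1))\frac{\sigma}{r_1}\sqrt{2t_0\log n},\qquad\theta>0.
\end{align}
Then $\Pe\to0$ if $\theta<1$, and $\Pe^*\to1-1/L$ if $\theta>1$.
\end{cor}
\begin{proof}
By \eqref{eq_feller}, $\pi_i=n^{-\theta^2+o(1)}$. Hence $\Lambda\to\infty$ for $\theta<1$, and $\sum_i\pi_i\to0$ for $\theta>1$.
\end{proof}

\subsection{The Exact Error Exponent}

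We now assume that zero is the most likely symbol, that is,
\begin{align}\label{eq_mode}
p_i(0|x)\geq p_i(a|x)+\eta\quad\text{for all } i,x \text{ and } a\neq0.
\end{align}
For binary features, \eqref{eq_eta} and \eqref{eq_mode} say that the probabilities $p_i(1|x)$ lie in a compact subset of $(0,1/2)$.

\begin{theorem}\label{th2}
Assume \eqref{eq_eta} and \eqref{eq_mode}, and let $t\leq\kappa n$ for any fixed $\kappa$. Then
\begin{align}\label{eq_th2}
-\log\Pe^*=\min\{E,J\}+o(n)\qquad\text{and}\qquad-\log\Pe=\min\{E,J\}+o(n).
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: The exponent is at most $E$.}
Take the pair that attains $E$, and let $Q_x,Q_{x'}$ be as in \eqref{eq_B}. The concave function
\begin{align*}
\lambda\mapsto-\log\sum Q_x^{1-\lambda}Q_{x'}^\lambda=-\sum_i\log\big(1-\pi_i'h_i(\lambda)\big)
\end{align*}
vanishes at $0$ and $1$. It therefore has a stationary point at which it attains its maximum $E'$, and $E'\leq E+o(n)$. As in \cite{sgb}, consider at this point the product law $\e^{E'}Q_x^{1-\lambda}Q_{x'}^\lambda$. Under it, $W=\log(Q_{x'}/Q_x)$ has mean zero and variance $O(n)$. By Jensen's inequality,
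\begin{align*}
\sum\min\{Q_x,Q_{x'}\}\geq\e^{-E'}\,\mathbb{E}\,\e^{-|W|}\geq\e^{-E'-C\sqrt n}.
\end{align*}
Lemma~\ref{lem_erase} and the first inequality in \eqref{eq_B} give $\Pe^*\geq\e^{-E-o(n)}$.

\emph{Step 2: The exponent is at most $J$.}
Let $A$ be uniform. Then $A[\bS,s]$ is uniform among the matrices with the same row space as $[\bS,s]$, so the classifier sees only this row space. Let $i$ attain $J$, and condition on any $\bS$ with $S_i=0$. Such matrices have total probability $\e^{-J}$.

Under every label, $s_i\neq0$ with probability at least $\eta/q$. In that case, the row space of $[\bS,s]$ is the product of the row space of $\bS$ with $\F$, whatever the other entries of $s$ are. The laws of the row space under the different labels thus share an atom of mass at least $\eta/q$. Hence
\begin{align*}
\Pe^*\geq(1-1/L)(\eta/q)\,\e^{-J}.
\end{align*}

\emph{Step 3: The proposed classifier attains the minimum.}
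We may assume $E>0$. Then some $\pi_i$ is positive. By \eqref{eq_mode}, we always have $\imath_i\leq m\log q-J$. It follows that
\begin{align}\label{eq_rank}
m>n\qquad\text{and}\qquad q^{n-m}\leq\e^{-J}.
\end{align}

Fix a small $\delta>0$. Call $z\in\F^m$ \emph{flat} if it is within Hamming distance $\delta m$ of a sequence that is constant on each block. The number of flat sequences is at most $\e^{\epsilon(\delta)n}$, where $\epsilon(\delta)\to0$ as $\delta\to0$. Let $\mathcal G$ be the event that $w\bS$ is not flat for any $w\neq0$. For any $w\neq0$, conditioning on all rows except one in its support shows that $\pr\{w\bS=z\}\leq\e^{-J}$. We use this for light $w$, and \eqref{eq_heavy} with \eqref{eq_rank} for heavy $w$, to obtain
\begin{align}\label{eq_G}
\pr\{\mathcal G^c\}\leq\e^{-J+\epsilon(\delta)n+o(n)}.
\end{align}

On the exponential scale, $\mathcal G^c$ is the only way in which the search can fail on many features at once.

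\begin{lemma}\label{lem_robust}
Let $k=\lceil n^{4/5}\rceil$. The probability that $\mathcal G$ holds and at least $k$ mixed vectors are kept is at most $\e^{-cn\log n}$, where $c$ may depend on $\delta$ and $\kappa$.
\end{lemma}
\begin{proof}
See Appendix~\ref{A2}.
\end{proof}

Suppose that fewer than $k$ mixed vectors are kept. Every kept pure vector corresponds to an index in $V^+$. The span of the kept vectors contains the unit vector $e_i$ for every $i\in V^+$, so fewer than $k$ indices of $V^+$ are missing. Each term in \eqref{eq_rule} lies in $[-\log(t+q),0]$. Hence deciding $x'$ in place of $x$ requires
\begin{align*}
N_{x'}-N_x\geq-2k\log(t+q)=-o(n).
\end{align*}
By \eqref{eq_shift}, \eqref{eq_prod}, and \eqref{eq_phi1}, with the best $\lambda$ for the pair, this has probability at most $\e^{-E+o(n)}$. Altogether,
\begin{align*}
\Pe\leq\e^{-E+o(n)}+\e^{-J+\epsilon(\delta)n+o(n)}+\e^{-cn\log n}.
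\end{align*}
Since $E=O(n)$ and $\delta$ is arbitrary, \eqref{eq_th2} follows.
\end{proof}

When $t/n$ is a large enough constant, all $\pi_i$ tend to one and $J>E$. The exponent then equals that of the Bayes classifier that knows both $A$ and the distributions, so larger $t$ cannot improve it. Near the threshold, Theorem~\ref{th2} gives the following.

\begin{cor}\label{cor3}
In the setting of Corollary~\ref{cor2}, assume \eqref{eq_mode}, and let $\Gamma$ be the smallest Chernoff information between two of the $p(\cdot|x)$. If instead $t=t_0+(\zeta+o(1))\sigma\sqrt{t_0}/r_1$ for a fixed real $\zeta$, then the optimal error exponent per feature is
\begin{align}
\min\Big\{-\log\big(1-\Phi(\zeta)(1-\e^{-\Gamma})\big),\ \frac{\log q}{r_1}\sum_x\log\frac1{p(0|x)}\Big\}.
\end{align}
\end{cor}
\begin{proof}
By the central limit theorem, $\pi_i\to\Phi(\zeta)$. Substitute this into \eqref{eq_th2}.
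\end{proof}

\section{Numerical Examples}\label{sec4}

In this section, we take $q=L=2$ and describe a feature by the pair $(p_i(1|1),p_i(1|2))$. The numbers are evaluations of the asymptotic formulas, not simulations. In each example, the classifier of \cite{sz} has vanishing error with $t=1$ when $A=I$.

\subsection{Identically Distributed Hidden Features}

For the pair $(0.3,0.4)$, we have $r_1\approx0.148$ bits. With unknown $A$, the optimal error probability drops from $1/2$ to $0$ at $t\approx6.77n$.

For the pair $(1/2-\epsilon,1/2+\epsilon)$ with $\epsilon=n^{-1/2}\log n$, we have $r_1=(4+o(1))\epsilon^2$ nats. By Corollary~\ref{cor1}, the drop occurs at $t=(1+o(1))\,n^2\log2/(4\log^2n)$.

\subsection{Non-Identically Distributed Hidden Features}

Let half of the features have the pair $(0.1,0.2)$ and half the pair $(0.3,0.4)$. The two groups become usable at $t\approx1.24n$ and $t\approx6.77n$, respectively. The optimal exponent per feature is zero before the first threshold, about $0.0051$ between the two, and about $0.0078$ after the second.

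\subsection{One Rarely Active Hidden Feature}

In the previous example, replace a single feature by one with the pair $(10^{-4},10^{-4})$. This feature is independent of the label and changes $E$ by only $O(1)$, but now $J\approx2\cdot10^{-4}\,t$. At $t=10n$, the optimal exponent per feature falls from $0.0078$ to $0.0020$. The full exponent is recovered only at $t\approx39n$.

\section{Conclusion}\label{sec5}

We determined the cost of classifying independent features that are observed through an unknown linear mixture over a finite field. Each hidden feature is erased until its training values hold as much redundancy as is needed to describe one linear form. This decides when the error probability can vanish. Under \eqref{eq_mode}, together with the probability that one hidden feature is never active in training, it also determines the error exponent. The results concern the amount of data: like the searches on which it is built, the proposed classifier takes time exponential in $n$. We have not treated a growing number of labels, or the exact exponent when \eqref{eq_mode} fails.

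\appendix

\subsection{Proof of Lemma~\ref{lem_erase}}\label{A1}

Let $A$ be uniform, so that the classifier sees only the row space of $[\bS,s]$. We reveal some entries of $s$, and show that the other rows can then be replaced by uniform rows with almost no effect on the row space.

\emph{The revealed set.}
Let $\beta=n^{1/3}$ and
\begin{align*}
g(\imath)=\Big(1+\e^{-(\imath-n\log q+2\gamma)/\beta}\Big)^{-1}.
\end{align*}
Given $\bS$, put each $i$ into a set $V$ independently with probability $g(\imath_i)$. As an exception, if $\mathbb{E}[1-g(\imath_i)]<n^{-2}$, always put $i$ into $V$. The events $\{i\in V\}$ are independent of each other and of $(X,s)$. Their probabilities satisfy
\begin{align*}
\pi_i'\leq\pr\{\imath_i>n\log q-3\gamma\}+\e^{-\gamma/\beta}+n^{-2},
\end{align*}
which by \eqref{eq_shift} is the bound claimed in the lemma.

Condition on $X=x$, on $V$, and on $s_V=(s_i)_{i\in V}$. The rows of $[\bS,s]$ remain independent. The training part of row $i$ has its original law reweighted by $G(\imath_i)$, where $G$ is $g$, $1-g$, or $1$. In each case,
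\begin{align}\label{eq_smooth}
|G'|\leq G/\beta\qquad\text{and}\qquad|G''|\leq G/\beta^2.
\end{align}
Call $(V,s_V)$ \emph{exceptional} if $|V|>n/2$ and $s_V=0$. Assume for now that it is not exceptional.

\emph{Linear forms of one row.}
Let $Z\in\F^{m+1}$ be one of the conditioned rows or a uniform row. Let $u=(u',u_0)$ with $u'\in\F^m$ nonzero. We claim that
\begin{align}\label{eq_forms}
\pr\{\langle u,Z\rangle=0\}\leq
\begin{cases}1-c&\text{if $u'$ is light},\\ q^{-1}(1+Cd^2/\beta^2)&\text{if $u'$ is heavy}.\end{cases}
\end{align}
This is clear for a uniform row, so consider a conditioned row.

For the first case, fix all entries of $Z$ except one in the support of $u'$. By \eqref{eq_eta} and \eqref{eq_smooth}, that entry takes each value with probability at least $\eta/(2q)$.

For the second case, fix all entries except $d$ in the support of $u'$. Let $\xi=O(d)$ be the contribution of these $d$ entries to \eqref{eq_pi}. By \eqref{eq_smooth} and Taylor's formula, the weight is proportional to $1+\alpha\xi+O(d^2/\beta^2)$, for a number $\alpha$ with $|\alpha|\leq1/\beta$. Let $\chi=\mathbf 1\{\langle u,Z\rangle=0\}-1/q$. Under the unweighted law of the $d$ entries, refreshing gives $|\mathbb{E}\chi|\leq(1-\eta)^d$. Each summand of $\xi$ depends on one entry only, so also $|\mathbb{E}\chi\xi|\leq Cd(1-\eta)^{d-1}$. The weighted mean of $\chi$ is therefore $O(d^2/\beta^2)$, which proves \eqref{eq_forms}.

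\emph{Replacing one row.}
We replace the rows outside $V$ by independent uniform rows, one at a time. Consider the step for row $i\notin V$. Let $f$ be its law on $\F^{m+1}$, and let $\mathcal C$ be the span of the other $n-1$ rows at that step. The row space is determined by $\mathcal C$ and the coset of row $i$ modulo $\mathcal C$.

Write $f=f_0+f_1$, where $f_0$ is the restriction of $f$ to $\{\imath_i\leq n\log q-\gamma\}$. A training row has original probability $q^{-m}\e^{\imath_i}$, and $\pr\{i\notin V\}\geq n^{-2}$. Hence
\begin{align}\label{eq_f}
\|f_1\|_1\leq n^2\e^{-\gamma/\beta}\qquad\text{and}\qquad\max f_0\leq n^2q^{n-m}\e^{-\gamma}.
\end{align}
Let $\hat f_0(u)=\sum_zf_0(z)\psi(\langle u,z\rangle)$, where $\psi$ is a nontrivial additive character of $\F$. Apply the Cauchy--Schwarz inequality and Parseval's identity on $\F^{m+1}/\mathcal C$, and average over $\mathcal C$. The step changes the law of the row space, in total variation, by at most
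\begin{align}\label{eq_step}
\|f_1\|_1+\frac12\Big(\sum_{u\neq0}|\hat f_0(u)|^2\,\pr\{u\in\mathcal C^\perp\}\Big)^{1/2}.
\end{align}
The probability in \eqref{eq_step} is a product over the other rows. We split the sum into three parts.

\begin{itemize}
\item For heavy $u'$, \eqref{eq_forms} bounds the probability by $q^{1-n}\exp(Cnd^2/\beta^2)=q^{1-n}\e^{o(\gamma)}$. Moreover, $\sum_u|\hat f_0(u)|^2\leq q^{m+1}\max f_0$. By \eqref{eq_f}, these terms sum to at most $\e^{-\gamma+o(\gamma)}$.
\item For light $u'$, there are $\e^{O(\log^2n)}$ terms, each at most $(1-c)^{n-1}$.
\item For $u'=0$, the event $u\in\mathcal C^\perp$ requires all other rows to end in zero. This is impossible if $s_V\neq0$, and it has probability at most $(1-c)^{n/2-1}$ if $|V|\leq n/2$.
\end{itemize}

Since $\gamma/\beta=n^{1/15}$, the bound \eqref{eq_step} is $o(1/n)$.

\emph{The error probability.}
After all replacements, the law of the row space no longer depends on $x$. Thus, given a non-exceptional $(V,s_V)$, the $L$ original laws are within $o(1)$ of one common law, and their pointwise minimum has mass $1-o(1)$. Put
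\begin{align*}
\alpha_x=\frac1L\prod_{i\in V}p_i(s_i|x),\qquad b(V,s_V)=\pr\{V\}\Big(\sum_x\alpha_x-\max_x\alpha_x\Big),
\end{align*}
so that $B=\sum b(V,s_V)$. Each non-exceptional pair contributes at least $(1-o(1))b(V,s_V)$ to the error probability of any classifier, even one that is told the pair.

Finally, $b$ is monotone and homogeneous in $(\alpha_x)$, and changing one entry of $s_V$ multiplies each $\alpha_x$ by at least $\eta/q$. Hence $b(V,0)\leq(q/\eta)\,b(V,e_i)$ for each $i\in V$. Averaging over $i\in V$ shows that the exceptional pairs account for $O(B/n)$. This proves the lemma.

\subsection{Proof of Lemma~\ref{lem_robust}}\label{A2}

Throughout, $n<m\leq L\kappa n$. We first prove two auxiliary facts.

\emph{Adding an independent row lowers the score.}
For fixed $z\in\F^m$ and $\mu\in\F\setminus\{0\}$, let $\mathcal B_i(z,\mu)$ be the event that
\begin{align*}
z\text{ is not flat},\qquad\rho(z+\mu S_i)>\tau,\qquad\rho(z+\mu S_i)\geq\min\{\rho(z),\rho(S_i)\}.
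\end{align*}
We claim that
\begin{align}\label{eq_sum}
\pr\{\mathcal B_i(z,\mu)\}\leq\e^{-cn}.
\end{align}
By scaling, we may take $\mu=1$, and we may assume that $z$ is not flat. On block $x$, write $\nu=P_{z,x}$ and $p=p_i(\cdot|x)$, and let $p^a$ be the translate of $p$ by $a$. The empirical distribution of $z+S_i$ on this block has mean $\nu*p$. Convexity and \eqref{eq_eta} give $r(\nu*p)\leq(1-\eta)r(\nu)$. By \eqref{eq_mode}, $\|p^a-p^{a'}\|_1\geq2\eta$ for $a\neq a'$. Pinsker's inequality then gives
\begin{align*}
r(p)-r(\nu*p)&=\sum_a\nu(a)D(p^a\|\nu*p)\\
&\geq\frac18\sum_{a,a'}\nu(a)\nu(a')\|p^a-p^{a'}\|_1^2\geq\frac{\eta^2}2(1-\max\nu).
\end{align*}
Since $z$ is not flat, $t\sum_x(1-\max P_{z,x})\geq\delta m$. Fix $\epsilon>0$. By Hoeffding's inequality and the uniform continuity of $r$, except with probability $\e^{-cn}$,
\begin{align*}
\rho(z+S_i)\leq\rho(S_i)-\eta^2\delta m/2+\epsilon m\qquad\text{and}\qquad\rho(z+S_i)\leq(1-\eta)\rho(z)+\epsilon m.
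\end{align*}
Choose the constant $\epsilon$ so that $\epsilon<\eta^2\delta/2$ and $\epsilon m<\eta\tau$. The first inequality gives $\rho(z+S_i)<\rho(S_i)$. The second shows that $\rho(z+S_i)\geq\rho(z)$ forces $\rho(z+S_i)<\tau$. This proves \eqref{eq_sum}.

\emph{Spread vectors are almost uniform.}
Let $I\subseteq\{1,\ldots,n\}$. Call linearly independent vectors $w_1,\ldots,w_\ell$ \emph{spread off $I$} if, for every $j$, the support of every $j$-dimensional subspace of their span contains at least $dj$ indices outside $I$. For such vectors, and all $z_1,\ldots,z_\ell$,
\begin{align}\label{eq_spread}
\pr\{w_1\bS=z_1,\ldots,w_\ell\bS=z_\ell\mid(S_i)_{i\in I}\}\leq2q^{-m\ell}.
\end{align}
The proof is a sampling argument of the kind used for matroids in \cite{karger}. Consider one column. Let $\xi$ be the dimension of the subspace of the span that vanishes on all refreshed indices outside $I$. Given these indices and the remaining entries, the $\ell$ linear forms are uniform on a set of size $q^{\ell-\xi}$.

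Generate the refreshed indices by independent exponential clocks of rate one, run until time $-\log(1-\eta)$. While the vanishing subspace has dimension $j$, its support contains at least $dj$ indices outside $I$, none of whose clocks has rung. The first of them to ring lowers the dimension by one. Comparison with the pure death process of rates $dj$ shows that $\xi$ is stochastically smaller than a binomial variable with parameters $(\ell,(1-\eta)^d)$. Hence $\mathbb{E}q^\xi\leq(1+qn^{-10})^\ell$. Multiplying over the $m$ columns gives \eqref{eq_spread}.

\emph{Decomposing the kept vectors.}
Suppose that $\mathcal G$ holds and that $w_1,\ldots,w_k$ are kept mixed vectors. Let $\mathcal W$ be their span, and let $\mathcal W(I)$ be the subspace of $\mathcal W$ supported on $I$. Choose $I$ to maximize $d\dim\mathcal W(I)-|I|$. Comparison with the empty set gives $|I|\leq dk$.

Reorder the vectors so that $w_1,\ldots,w_\ell$ form a basis of $\mathcal W$ modulo $\mathcal W(I)$. They are spread off $I$. Indeed, adding to $I$ the support of a $j$-dimensional subspace of their span raises $\dim\mathcal W(I)$ by at least $j$, so by maximality it adds at least $dj$ indices. Each $w_j$ with $j>\ell$ is a combination of $w_1,\ldots,w_\ell$ plus a vector $\tilde w_j$ supported on $I$. These $k-\ell$ vectors $\tilde w_j$ are linearly independent.

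We take a union bound over $\ell$ and $I$, for which there are $\e^{o(n)}$ choices, and over the at most $q^{n\ell}$ spread tuples. For a fixed tuple, put $Z_j=w_j\bS$ for $j\leq\ell$. By \eqref{eq_spread}, at the cost of a factor $2$, we may treat the $Z_j$ as independent, uniform, and independent of $(S_i)_{i\in I}$. By \eqref{eq_unif}, the probability that all $Z_j$ have score above $\tau$, summed over the tuples, is at most
\begin{align}\label{eq_far}
2\e^{-2\gamma\ell/3}.
\end{align}
For $\ell>k/2$, this is at most $2\exp(-n^{6/5}/3)$, which suffices.

\emph{The case $\ell\leq k/2$.}
The matrix with rows $\tilde w_j$ has rank at least $k/2$. Hence there is a set $I_0\subseteq I$ of at least $k/2$ indices whose columns are pairwise distinct. We extract a triangular pattern by a Ramsey-type argument, as in \cite{doov}.

While $|I_{b-1}|\geq2$, choose a row $\tilde w_{j_b}$ that is not constant on $I_{b-1}$. Let $\alpha_b$ be its most frequent value there, let $I_b\subset I_{b-1}$ be the set on which it takes this value, and choose $i_b\in I_{b-1}\setminus I_b$. The process lasts at least $\log_q(k/2)$ steps. Retain $K=\lfloor q^{-1}\log_q(k/2)\rfloor$ steps that share one value $\alpha_b=\alpha$, and renumber them in order. Then
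\begin{align*}
\mu_b:=\tilde w_{j_b}(i_b)-\alpha\neq0\qquad\text{and}\qquad\tilde w_{j_b}(i_{b'})=\alpha\quad\text{for } b'>b.
\end{align*}
Let $T=\sum_{b=1}^KS_{i_b}$. We can now write
\begin{align}\label{eq_tri}
w_{j_b}\bS=z_b+\mu_bS_{i_b},
\end{align}
where $z_b$ is a linear combination of $T$, of $Z_1,\ldots,Z_\ell$, of the rows $S_i$ with $i\in I\setminus\{i_1,\ldots,i_K\}$, and of $S_{i_1},\ldots,S_{i_{b-1}}$.

Since $w_{j_b}$ is mixed, the vector $w_{j_b}-\mu_be_{i_b}$ is nonzero. Its product with $\bS$ is $z_b$, so $z_b$ is not flat on $\mathcal G$. Since $w_{j_b}$ is kept, (G) and \eqref{eq_tri} show that $\mathcal B_{i_b}(z_b,\mu_b)$ occurs for every $b\leq K$.

The existence of such a configuration is an event determined by $Z_1,\ldots,Z_\ell$ and $(S_i)_{i\in I}$. To bound its probability given the $Z_j$, we take a union bound over the indices $i_b$ and all coefficients in \eqref{eq_tri}, for which there are $\e^{O(Kdk)}=\e^{o(n)}$ choices. We also take a union bound over the $q^m$ values of $T$, substituting each value as a constant in the expressions for the $z_b$. After this substitution, $z_b$ does not involve $S_{i_b},\ldots,S_{i_K}$. Revealing these rows in order and applying \eqref{eq_sum} $K$ times bounds the probability by
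\begin{align*}
\e^{o(n)}q^m\e^{-cnK}.
\end{align*}
Since $m=O(n)$ and $K\geq c\log n$, this is at most $\e^{-cn\log n}$. Multiplying by \eqref{eq_far} and summing over $\ell$ and $I$ proves the lemma.

\end{document}
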